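# Guaranteed Speedup from Parameter Expansion in Bayesian Probit Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter-expanded data augmentation (PX-DA) adds one random rescaling to the data augmentation (DA) sampler for probit regression. Large gains have been reported since 1999, but existing comparison theorems do not give their size. In this paper, we determine it. For log-concave designs with $n$ observations, $d$ parameters and signal strength $\gamma$, we prove that the spectral gap is $\Theta(\gamma^{-3})$ for DA and $\Theta(\gamma^{-1})$ for PX-DA. The constants are absolute, the sample size need only be of order $\gamma d\log\gamma$, and the prior may be flat. Moreover, we show that on no data set can the gain exceed the squared fitted signal strength plus one, up to a factor $O(\log d)$. We also give upper and lower bounds on the mixing time of PX-DA for fixed data, in terms of the posterior mean and covariance.

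## 1 Introduction

The DA sampler of Albert and Chib [2] is a standard algorithm for Bayesian binary classification, because it has no tuning parameter and only draws Gaussian and truncated Gaussian variables. However, it becomes slow when the labels are easy to predict. Liu and Wu [23] and Meng and van Dyk [26] introduced parameter expansion to address this kind of slowdown. For probit regression it multiplies all latent variables by one random scalar per iteration. This costs almost nothing, and in simulations it removes much of the autocorrelation [23, 28, 30].

Recently, there has been much progress on the complexity of plain DA [3, 9, 12, 20, 27]. For PX-DA the theory remains qualitative. Its spectral gap is at least that of DA [11], and under trace-class conditions some eigenvalue is strictly improved [7, 13]. These results are compatible with an arbitrarily small gain. To our knowledge, the only finite-sample bounds for probit PX-DA are those inherited from DA. It has thus remained open whether the rescaling changes the order of the convergence rate, and by how much. Our contributions are as follows.

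- We show that one step of PX-DA cannot distinguish a parameter from a slightly dilated copy. This reduces the analysis to an isoperimetric inequality with an additional radial derivative.
- For random designs, we obtain the exact order of both spectral gaps. The relaxation time drops from $\Theta(\gamma^3)$ to $\Theta(\gamma)$, with no dependence on $n$ or $d$.
- We prove that a quadratic gain is the largest possible on any data set, up to a factor $O(\log d)$.
- Finally, we bound the warm-start mixing time of PX-DA from both sides for fixed data.

## 2 Preliminary and Related Work

Given $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\le n$, let $A$ be the matrix with rows $a_i=y_ix_i$. The prior is a centered Gaussian with precision $Q\succeq0$, where $Q=0$ is the flat prior. The posterior is
$$\pi(\beta)\propto e^{-U(\beta)},\qquad U(\beta)=\sum_{i=1}^n\ell(\langle a_i,\beta\rangle)+\tfrac12\beta^TQ\beta,\qquad \ell=-\log\Phi,$$
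where $\Phi$ is the standard normal distribution function. We consider data for which $\pi$ is proper, so that $S=A^TA+Q\succ0$. We write $|h|$ for the Euclidean norm and $|h|_S^2=h^TSh$.

The posterior is a marginal of the density proportional to
$$\exp\left(-\tfrac12|z-A\beta|^2-\tfrac12\beta^TQ\beta\right),\qquad z\in(0,\infty)^n,\tag{1}$$
and DA is the two-block Gibbs sampler for (1).

For a $\pi$-reversible kernel $P$, put
$$\mathcal E(f)=\langle f,(I-P)f\rangle_\pi,\qquad \operatorname{gap}(P)=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_\pi f}.$$
Both kernels studied here are positive semidefinite. Hence $1-\operatorname{gap}$ is their $L^2$ convergence rate, and $2/\operatorname{gap}-1$ is the worst-case number of iterations per effective sample. We call $1/\operatorname{gap}$ the relaxation time.

Geometric ergodicity of DA and PX-DA was proved in [7, 28]. Qin and Hobert [27] bounded the rate of DA when one of $n,d$ grows and the other is fixed. Johndrow et al. [12] showed that DA is slow on imbalanced data. Lee and Zhang [20] obtained polynomial mixing times by conductance. Ascolani and Zanella [3] proved a bound of order $1+\lambda_{\max}(AQ^{-1}A^T)$, up to a logarithmic factor, for arbitrary labels.

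The matrices in our bounds have classical counterparts in the local rates of EM and PX-EM [22], which approximate Gibbs sampling rates for nearly Gaussian targets [29]. The curvature scales $\gamma^{-3}$ and $\gamma^{-1}$ also appear in finite-sample analyses of logistic regression [8, 17]. Such local information does not give a lower bound on a spectral gap, which depends on the whole state space.

## 3 Data Augmentation with Rescaling

In this section, we write PX-DA as a Gibbs sampler and state the three tools used in its analysis. They hold for every data set and are proved in Appendix A.

### 3.1 Our Coupling Technique

Let $r(z)^2=|z|^2-z^TAS^{-1}A^Tz$. The two samplers differ only in step 2 below.

> **Algorithm 1: One iteration of DA [2] or PX-DA [23]**
>
> **Input:** the current state $\beta$.
> 1. Draw independent $z_i\sim N(\langle a_i,\beta\rangle,1)$, each conditioned to be positive.
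> 2. DA: set $\theta=1$. PX-DA: draw $R\sim\chi_n$ and set $\theta=R/r(z)$.
> 3. Draw $\beta'\sim N(\theta S^{-1}A^Tz,\,S^{-1})$.
>
> **Output:** $\beta'$.

The $z$-marginal of (1) is proportional to $e^{-r(z)^2/2}$ on a cone. By polar coordinates, $R=r(z)$ has law $\chi_n$ and is independent of the ray $\omega=z/r(z)$. Thus PX-DA is the two-block Gibbs sampler for $(\beta,\omega)$; see also [11]. Under (1),
$$\beta=Rb+\zeta,\qquad b=S^{-1}A^T\omega,\qquad \zeta\sim N(0,S^{-1}),\tag{2}$$
with $R,\omega,\zeta$ independent. The next state depends on $z$ only through its ray, which gives the following property.

**Property 1.** *For all $\beta,\beta'$ and $\theta>0$,*
$$\|P_{\rm DA}(\beta,\cdot)-P_{\rm DA}(\beta',\cdot)\|_{\rm TV}\le\tfrac12|\beta'-\beta|_S,$$
$$\|P_{\rm PX}(\beta,\cdot)-P_{\rm PX}(\beta',\cdot)\|_{\rm TV}\le\tfrac12|\beta'-\theta\beta|_S+\sqrt n\,|\log\theta|.$$

Bounds of the first kind are used in [20]. Property 1 shows that $F=P1_E$ is Lipschitz for every measurable set $E$, and that almost everywhere
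$$|\nabla F|_{S^{-1}}\le\tfrac12\quad\text{(both kernels)},\qquad |\langle\beta,\nabla F\rangle|\le\sqrt n\quad\text{(PX-DA)}.\tag{3}$$
The second bound does not grow with $|\beta|$, and this is the source of the speedup.

### 3.2 From Isoperimetry to Convergence

We use the conductance method [19, 24] in a form that lets the geometry vary with the state.

**Lemma 1.** *Let $P$ be either kernel, let $\pi(K^c)=s$, and let $[\,\cdot\,]_\beta$ be a measurable family of seminorms. Suppose that $[\nabla P1_E]_\beta\le1$ almost everywhere on $K$ for every $E$, and that*
$$\inf_{u\in\mathbb R}\int_K|g-u|\,d\pi\le D\int_K[\nabla g]_\beta\,d\pi$$
*for all bounded Lipschitz $g$. Then every $f$ with values in $[0,M]$ satisfies*
$$\operatorname{Var}_\pi f\le32(1+4D)^2\mathcal E(f)+4sM^2.$$
*In particular, $s=0$ gives $1/\operatorname{gap}(P)\le32(1+4D)^2$.*

### 3.3 The Size of One Step

Our converse bounds rest on the following lemma.

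**Lemma 2.** *For Lipschitz $f$,*
$$\mathcal E_{\rm PX}(f)\le\mathbb E\left[|\nabla f(\beta)|_{S^{-1}}^2+\langle b,\nabla f(\beta)\rangle^2\right].$$
*For $f(\beta)=\langle v,\beta\rangle$,*
$$\mathcal E_{\rm DA}(f)=|v|^2_{S^{-1}},\qquad \mathcal E_{\rm PX}(f)\le|v|_{S^{-1}}^2+\mathbb E_\pi f^2/n.$$

## 4 Convergence Guarantees

In this section, we analyze random designs and then fixed data. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. The following assumptions are used only for random designs.

**Assumption 1.** The observations are i.i.d., with $x=(1,\xi)$ for a nondegenerate log-concave vector $\xi\in\mathbb R^{d-1}$, $d\ge2$, and $\Pr(y=1\mid x)=\Phi(\langle x,\beta^*\rangle)$. The signal strength $\gamma=(\operatorname{Var}\langle x,\beta^*\rangle)^{1/2}$ is at least $2$, and $|\mathbb E\langle x,\beta^*\rangle|\le\gamma/20$.

**Assumption 2.** The prior precision satisfies $0\preceq Q\preceq(d/\gamma^2)\,\mathbb E[xx^T]$.

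The last condition of Assumption 1 makes the classes roughly balanced. Assumption 2 allows the flat prior. For standardized covariates, it also allows every prior $N(0,\sigma^2I)$ with $\sigma^2d\ge\gamma^2$.

### 4.1 Convergence Analysis for Random Designs

Our main result gives the order of both spectral gaps.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $\delta\in(0,1)$, and $n\ge C\gamma d(\log\gamma+1/\delta)$. With probability at least $1-\delta$, the posterior is proper and*
$$\frac c{\gamma^3}\le\operatorname{gap}(P_{\rm DA})\le\frac C{\gamma^3},\qquad\frac c\gamma\le\operatorname{gap}(P_{\rm PX})\le\frac C\gamma.$$

The proof is in Appendix B. Both upper bounds come from one linear function, the coefficient along the signal direction.

For comparison, the bound of [3] is at least $cn\gamma^2/d$ under these assumptions, and it is infinite for the flat prior. Theorem 1 also shows that no analysis of DA could give PX-DA a relaxation time below order $\gamma^3$.

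**Corollary 1.** *On the event of Theorem 1, the following hold.*

1. *Let $\hat\beta$ be the posterior mode. Started from $N(\hat\beta,S^{-1})$, PX-DA is within $\varepsilon$ of $\pi$ in total variation after $C\gamma(d\log n+\log(1/\varepsilon))$ iterations.*
2. *If each iteration performs the rescaling independently with probability $q$, the spectral gap is $\Theta(\gamma^{-3}+q\gamma^{-1})$.*

The proof is in Appendix C.

### 4.2 Convergence Analysis for Fixed Data

We now assume no model for the data. Let $\mu$ and $\Sigma$ be the posterior mean and covariance, and define
$$\lambda_{\rm DA}=\max_{v\ne0}\frac{v^T\Sigma v}{v^TS^{-1}v},\qquad\lambda_{\rm PX}=\max_{v\ne0}\frac{v^T\Sigma v}{v^TS^{-1}v+\langle v,\mu\rangle^2/n}.$$

**Theorem 2.** *For every data set with a proper posterior,*
$$\lambda_{\rm DA}\le1/\operatorname{gap}(P_{\rm DA})\le C\log(2d)\,\lambda_{\rm DA},$$
$$1\le\frac{\operatorname{gap}(P_{\rm PX})}{\operatorname{gap}(P_{\rm DA})}\le C\log(2d)\left(1+\frac{|\mu|_S^2}n\right).$$

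The first line is a routine consequence of [14], and the lower bound in the second is due to [11]. The new assertion is the upper bound on the ratio. For the flat prior, $|\mu|_S^2/n$ is the mean square of the fitted linear predictors. In the setting of Theorem 1 it is $\Theta(\gamma^2)$, so the upper bound is attained up to the logarithm.

To describe PX-DA itself, we split $\beta$ into a scale and a remainder:
$$T=\frac{n+\mu^TS\beta}{n+|\mu|_S^2},\qquad Y=\beta-T\mu,\qquad\tau^2=\operatorname{Var}_\pi T,\qquad\rho^2=\mathbb E_\pi|Y|_S^2.$$
Let $t_{\rm PX}(M,\varepsilon)$ be the least $k$ such that $\|\nu P_{\rm PX}^k-\pi\|_{\rm TV}\le\varepsilon$ for all initial laws $\nu\le M\pi$.

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $n\ge5$, $M\ge2$, $\varepsilon\le\varepsilon_0$, and $L=4+2\log(M(1+\lambda_{\rm PX})/\varepsilon)$. If $\tau\le1/(2L)$, then*
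$$c\,\lambda_{\rm PX}\le t_{\rm PX}(M,\varepsilon)\le C\log(2d)\,L\left(1+\lambda_{\rm PX}+\tau^2\rho^2L^2\right).$$
*Moreover, every data set satisfies $\tau\le1$ and $\tau^2\rho^2\le\lambda_{\rm PX}\min\{\tau^2d,\rho^2/n\}$.*

Theorems 2 and 3 are proved in Appendix D. The hypothesis on $\tau$ asks for a logarithmic improvement over a bound that always holds. The two sides match up to logarithms whenever $\tau^2=O(1/d)$ or $\rho^2=O(n)$.

Restricting to $v\perp\mu$ shows that $\lambda_{\rm PX}$ is at least the second largest eigenvalue of $S\Sigma$. In this sense, the rescaling can remove only one slow direction.

## 5 Conclusion & Future Work

We showed that parameter expansion reduces the relaxation time of probit data augmentation from cubic to linear in the signal strength, and that this gain is essentially the largest possible.

Some questions remain. Theorem 1 assumes a well-specified model with roughly balanced classes, and it does not cover $n\ll\gamma d\log\gamma$. The bounds of Theorem 3 need not match when both $\tau^2d$ and $\rho^2/n$ are large. We also do not know whether the factor $d$ in Corollary 1 can be made logarithmic, as it is for DA in [3].

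---

# Supplementary Materials

## Notations

A random vector is isotropic if it has mean zero and identity covariance. We use the following published facts, in which $g$ is Lipschitz.

- **(F1)** [5, 6] Suppose a law has density $e^{-V}$ on a convex set, with $h^T\nabla^2Vh\ge\Lambda\|h\|^2$ for an inner-product norm with dual $\|\cdot\|_*$. Then $\operatorname{Var}g\le\Lambda^{-1}\mathbb E\|\nabla g\|_*^2$ and $\inf_u\mathbb E|g-u|\le C\Lambda^{-1/2}\mathbb E\|\nabla g\|_*$.
- **(F2)** [14] A log-concave law on $\mathbb R^d$ with covariance $\Sigma$ satisfies $\inf_u\mathbb E|g-u|\le C\sqrt{\log(2d)}\,\mathbb E|\Sigma^{1/2}\nabla g|$.
- **(F3)** [10] If $X$ has a log-concave density $p$ on $\mathbb R$, then $\operatorname{Var}\log p(X)\le1$.
- **(F4)** [15, 25] Let $X$ be log-concave.
  - In any dimension, $\Pr(|X|>t(\mathbb E|X|^2)^{1/2})\le e^{1-t}$.
  - If $X$ is real with variance one, its density is at most $1$ and $\Pr(X\ge\mathbb EX)\ge1/e$.
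  - If $X$ is real and nonnegative, then $\mathbb EX^2\le2(\mathbb EX)^2$.
  - If $X$ is isotropic in $\mathbb R^2$, its density at $u$ is at most $Ce^{-c|u|}$, and at least $c$ when $|u|\le1/9$.
- **(F5)** [21] Consider a class of VC dimension $V$, and let $p_0\in(0,1/2)$ and $n\ge C(V\log(1/p_0)+\log(1/\delta))/p_0$. With probability at least $1-\delta$, every set $H$ in the class has empirical frequency within $\frac12\max\{\Pr(H),p_0\}$ of $\Pr(H)$.
- **(F6)** [1] An $n\times n$ matrix with i.i.d. isotropic log-concave rows has operator norm at most $C\sqrt n$ with probability at least $1-2e^{-c\sqrt n}$. Padding with Gaussian columns gives the same bound for fewer columns.

The function $\ell$ is positive and decreasing, and $0<\ell''\le1$. We also have $\ell(t)\ge t^2/2$ for $t\le0$, and $\ell''(t)\le C(1+t)e^{-t^2/2}$ for $t\ge0$. Consequently,
$$t^2\ell''(t)\le C\left(\ell(t)+e^{-|t|}\right).\tag{4}$$

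## Appendix A: Proofs of Property 1 and Lemmas 1 and 2

**Proof of Property 1.** Let $\mathcal N_{m,p}$ be $N(m,p^{-1}I)$ conditioned on the positive orthant. Along a smooth path in this exponential family, the speed in total variation is half the mean absolute score. It is therefore at most half the standard deviation of the score.

If $p=1$ and $m$ moves with velocity $h$, the score is $\langle h,z-\mathbb Ez\rangle$. Its variance is at most $|h|^2$ by (F1). Hence
$$\|\mathcal N_{A\beta,1}-\mathcal N_{A\beta',1}\|_{\rm TV}\le\tfrac12|A(\beta-\beta')|\le\tfrac12|\beta-\beta'|_S.\tag{5}$$
By data processing, the same bound holds for both kernels.

If $m$ is fixed and $\log p$ moves with unit velocity, the score is the centered version of $-\sum_ip(z_i-m_i)^2/2$. The summands are independent, and each equals the log-density of $z_i$ up to a constant. By (F3) the variance is at most $n$, so
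$$\|\mathcal N_{A\beta,1}-\mathcal N_{A\beta,\theta^2}\|_{\rm TV}\le\sqrt n\,|\log\theta|.$$
If $z\sim\mathcal N_{\theta A\beta,1}$, then $z/\theta\sim\mathcal N_{A\beta,\theta^2}$, and the two vectors have the same ray. Thus $P_{\rm PX}(\beta,\cdot)$ and $P_{\rm PX}(\theta\beta,\cdot)$ are within $\sqrt n|\log\theta|$. Applying (5) to $\theta\beta$ and $\beta'$ finishes the proof. ∎

**Proof of Lemma 1.** Fix $E$, and let $J(E)=\int_EP(\beta,E^c)\,d\pi$ and $F=P1_E$. Reversibility gives $\int|1_E-F|\,d\pi=2J(E)$.

Let $g$ be $2F-\frac12$ clipped to $[0,1]$. Then $|1_E-g|\le2|1_E-F|$, and $[\nabla g]_\beta\le2$ on $K$. The gradient of $g$ vanishes almost everywhere outside $\{\frac14<F<\frac34\}$. On that set $|1_E-F|\ge\frac14$, so its measure is at most $8J(E)$. With $D'=4+16D$, we obtain
$$\min\{\pi(E),\pi(E^c)\}-s\le\inf_u\int_K|1_E-u|\,d\pi\le D'J(E).\tag{6}$$

Let $\varphi$ be the positive or negative part of $f-\operatorname{median}(f)$, and let $(\beta,\beta')$ be a stationary transition. Apply (6) to $\{\varphi^2>t\}$ and integrate over $t\in[0,M^2]$. By Cauchy–Schwarz,
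$$\mathbb E\varphi^2-sM^2\le\tfrac{D'}2\,\mathbb E|\varphi(\beta)^2-\varphi(\beta')^2|\le D'\sqrt{2\mathcal E(\varphi)\,\mathbb E\varphi^2}\le\tfrac12\mathbb E\varphi^2+D'^2\mathcal E(\varphi).$$
The Dirichlet forms of the two parts sum to at most $\mathcal E(f)$. Adding the two inequalities proves the variance bound. The statement about the gap follows because bounded functions are dense in $L^2(\pi)$. ∎

**Proof of Lemma 2.** For the two Gibbs samplers,
$$\mathcal E_{\rm DA}(f)=\mathbb E\operatorname{Var}(f(\beta)\mid z),\qquad\mathcal E_{\rm PX}(f)=\mathbb E\operatorname{Var}(f(\beta)\mid\omega).\tag{7}$$
The first identity gives the formula for DA. The law of $(R,S^{1/2}\zeta)$ satisfies (F1) with $\Lambda=1$. Applying (F1) to $f(Rb+\zeta)$ with $b$ fixed gives the general bound for PX-DA. Finally, (2) gives $\mathbb E\langle v,\beta\rangle^2\ge n\,\mathbb E\langle v,b\rangle^2$. ∎

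## Appendix B: Proof of Theorem 1

Both chains are equivariant under invertible linear changes of coordinates. We may therefore assume that $x=(1,\xi)$, with coordinates numbered $0,\dots,d-1$, and that
$$\operatorname{Cov}\xi=I,\qquad\mathbb E\xi=me_1,\qquad|m|\le1/20,\qquad\beta^*=\gamma e_1.$$
Define
$$N=\frac n\gamma,\qquad\|h\|^2=\frac{h_1^2}{\gamma^2}+\sum_{j\ne1}h_j^2,\qquad B=\{\beta:\|\beta-\beta^*\|\le\tfrac12\}.$$
We write $\beta=\kappa\beta^*+\eta$ with $\eta_1=0$, so that $\|\beta-\beta^*\|^2=(\kappa-1)^2+|\eta|^2$. Note that $\|h\|\le|h|\le\gamma\|h\|$. Since $\mathbb E[xx^T]\preceq2I$, Assumption 2 gives $h^TQh\le2d\|h\|^2$.

We first collect the properties of the data that we need.

**Lemma 3.** *There is an absolute $c_1>0$ such that, with probability at least $1-\delta$, the following hold for all $\beta$ and $h$.*

- *(a) $cnI\preceq S\preceq CnI$.*
- *(b) $h^T\nabla^2U(\beta)h\ge c_1N\|h\|^2$ if $\beta\in B$.*
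- *(c) $U(\beta^*)\le CN$ and $|\langle\nabla U(\beta^*),h\rangle|\le c_1N\|h\|/8$.*
- *(d) $U(\beta)\ge cn\min\{1,(1+|\eta|)/(\gamma|\kappa|)\}$ if $|\kappa|\le\frac12$.*
- *(e) $\sum_ie^{-|\langle a_i,\beta\rangle|}\le CN+Cn\min\{1,1/(\gamma|\kappa|)\}$.*

*Both minima are read as $1$ when $\kappa=0$.*

**Proof.** Put $\alpha=1/25$. By (F4), for orthonormal $u,u'$, the density of $(\langle\xi,u\rangle,\langle\xi,u'\rangle)$ is at least $c$ on $[-\alpha,\alpha]^2$ and at most $Ce^{-c|\cdot|}$ everywhere. When $d=2$, append an independent standard normal coordinate to $\xi$ for these computations. The direction of a zero vector below means any unit vector with the required orthogonality.

Apply (F5) to the law of $a=yx$ and to Boolean combinations of four halfspaces, a class of VC dimension $O(d)$. We take $p_0=c_0/\gamma$, with $c_0$ small enough that all the probability lower bounds below exceed $p_0$. We allow failure probability $\delta/4$ here, and the same in each of the three other probabilistic steps.

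*(a)* Write $h=(h_0,g)$ and assume $h_0\ge0$ by symmetry. With probability at least $c$, we have $\langle\xi,g\rangle\ge\alpha|g|/2$, and then $|\langle a,h\rangle|\ge\alpha|h|/2$. By (F5), at least $cn$ observations satisfy the latter inequality. This proves the lower bound. The upper bound follows from (F6), since the intercept and the mean add at most $2\sqrt n$ to the operator norm of $A$, and $Q\preceq nI$.

*(b)* Write $\beta=(\beta_0,\tilde\beta)\in B$, so $|\beta_0|\le\frac12$ and $1\le|\tilde\beta|\le2\gamma$. Write $h=(h_0,s\tilde\beta+g)$ with $g\perp\tilde\beta$, and assume $h_0\ge0$. Then $\|h\|\le h_0+\frac32|s|+|g|$.

Let $u=\pm\tilde\beta/|\tilde\beta|$, with the sign of $s$, and let $u'$ be the direction of $g$. The event
$$|\tilde\beta|\langle\xi,u\rangle\in[\alpha/2,\alpha],\qquad\langle\xi,u'\rangle\in[\alpha/2,\alpha]$$
has probability at least $c/\gamma$. It implies $|\langle a,\beta\rangle|\le1$ and $|\langle a,h\rangle|\ge\alpha\|h\|/3$. By (F5), at least $cN$ observations satisfy these two inequalities. Since $\ell''\ge c$ on $[-1,1]$, this proves (b) and fixes $c_1$.

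*(c)* Given $x$, put $t=\gamma\xi_1$. The conditional mean of $y\ell'(yt)$ is zero. The conditional means of $\ell(yt)$, $\ell(yt)^2$ and $\ell'(yt)^2$ are at most $Ce^{-|t|}$, by Gaussian tail bounds. The upper bound on the planar densities gives
$$\mathbb E\left[e^{-\gamma|\xi_1|}(1+\gamma^2\xi_1^2+\xi_j^2)\right]\le C/\gamma\qquad(j\ge2).$$
Thus $\sum_i\ell(\langle a_i,\beta^*\rangle)$ has mean and variance at most $CN$. By Chebyshev's inequality, it is at most $CN$ except with probability $C/N\le\delta/4$.

The gradient of the likelihood term at $\beta^*$ is a sum of independent centered vectors, and its expected squared dual norm is at most $CNd$. By Markov's inequality, that norm is at most $C\sqrt{Nd/\delta}$ except with probability $\delta/4$. The prior adds at most $d$ to the value and $2d$ to the dual norm of the gradient. Since $N\ge Cd/\delta$ with $C$ large, (c) follows.

*(d)* Let $k$ be the minimum in the statement, so $k\ge2/\gamma$. Write $\eta=(\beta_0,\eta')$, let $u'$ be the direction of $\eta'$, and choose $\sigma\in\{\pm1\}$ with $\sigma\beta_0\le0$. Consider the event
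$$\sigma\xi_1\in[0,\alpha k/2],\qquad\sigma\langle\xi,u'\rangle\in[-\alpha,-\alpha/2],\qquad y=\sigma.$$
Its probability is at least $ck$, because $\Pr(y=\sigma\mid x)\ge\frac12$ when $\sigma\xi_1\ge0$. On this event,
$$\langle a,\beta\rangle\le-|\beta_0|+\tfrac\alpha2(1+|\eta|)-\tfrac\alpha2|\eta'|\le1.$$
By (F5), at least $cnk$ observations lie in the halfspace $\{\langle a,\beta\rangle\le1\}$. Each contributes at least $\ell(1)$ to $U(\beta)$.

*(e)* By (F4), $\Pr(|\langle a,\beta\rangle|\le t)\le2t/(\gamma|\kappa|)$. By (F5), at most $3nt/(\gamma|\kappa|)+CN$ observations lie in this slab. Integrate against $e^{-t}dt$, and note that the sum in (e) is also at most $n$. ∎

From now on we work on this event. Set
$$W=U-U(\beta^*),\qquad W_0=c_1N/16,\qquad G=\max\{W,W_0\}.$$
The sample size condition gives $d\le W_0/4$, and Lemma 3(c) gives $U\le CG$. The next lemma controls the posterior on the whole space.

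**Lemma 4.** *We have $W\ge-W_0/8$ everywhere and $W\ge W_0$ outside $B$. For all $\beta$ and all vectors $p$,*
$$\|\beta-\beta^*\|\le G/(2W_0),\tag{8}$$
$$|\langle p,\beta-\beta^*\rangle|\le C\,\frac GN\left(|p|+|\langle p,\beta\rangle|\right),\tag{9}$$
$$\beta^T\nabla^2U(\beta)\,\beta\le CG.\tag{10}$$

**Proof.** Let $t=\|\beta-\beta^*\|$. On $B$, Lemma 3(b,c) gives $W\ge c_1N(t^2/2-t/8)$. The right side is at least $-W_0/8$, and it equals $W_0$ at $t=\frac12$. Convexity then gives $W\ge2tW_0$ for $t\ge\frac12$. This proves the first two claims and (8).

For $\kappa\ne0$, we have $\beta-\beta^*=(1-1/\kappa)\beta+\eta/\kappa$. Therefore
$$|\langle p,\beta-\beta^*\rangle|\le\frac{|\kappa-1|+|\eta|}{|\kappa|}\left(|p|+|\langle p,\beta\rangle|\right).$$
We distinguish three cases.

- If $|\kappa|\ge\frac12$, the fraction is at most $4t\le CG/N$ by (8).
- If $|\kappa|<\frac12$ and $\gamma|\kappa|\ge1+|\eta|$, the fraction is at most $\frac32(1+|\eta|)/|\kappa|$. By Lemma 3(d), this is at most $CU/N\le CG/N$.
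- Otherwise Lemma 3(d) gives $U\ge c\gamma N$. Together with (8), this yields $|\beta-\beta^*|\le\frac32\gamma+|\eta|\le CG/N$, and we use Cauchy–Schwarz.

This proves (9). Finally, (4) and Lemma 3(e) give
$$\beta^T\nabla^2U\beta\le CU+CN+Cn\min\{1,1/(\gamma|\kappa|)\}.$$
The last term is at most $CN$ if $|\kappa|\ge\frac12$, and at most $CU$ otherwise by Lemma 3(d). This proves (10). ∎

**Proof of Theorem 1.** By (8), $e^{-U}$ decays exponentially, so the posterior is proper. Since $\nabla^2U$ is bounded, the integrations by parts below have no boundary terms.

*Lower bounds on the gaps.* We extend an isoperimetric inequality from $B$ to $\mathbb R^d$ by a drift argument in the style of [4]. Consider the bounded, locally Lipschitz vector field $v=(\beta-\beta^*)/G$. Convexity gives $\langle\nabla U,\beta-\beta^*\rangle\ge W$. Hence, almost everywhere,
$$\langle\nabla U,v\rangle-\operatorname{div}v=\frac{\langle\nabla U,\beta-\beta^*\rangle-d}G+1_{\{W>W_0\}}\frac{\langle\nabla U,\beta-\beta^*\rangle}{G^2}\ge\frac{W-d}G\ge\frac12-1_B.$$
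For the last step, $(W-d)/G\ge\frac34$ where $W\ge W_0$, and $(W-d)/G\ge-\frac38$ elsewhere.

Let $g$ be bounded and Lipschitz, and let $u\in\mathbb R$. Multiplying by $|g-u|$ and integrating by parts gives
$$\frac12\int|g-u|\,d\pi\le\int_B|g-u|\,d\pi+\int|\langle\nabla g,v\rangle|\,d\pi.\tag{11}$$
By Lemma 3(b) and (F1), for a suitable $u$ the first term on the right is at most $CN^{-1/2}\int_B\|\nabla g\|_*\,d\pi$.

On $B$ we have $\beta^*=(\beta-\eta)/\kappa$ with $\kappa\ge\frac12$ and $|\eta|\le\frac12$. Thus
$$\|p\|_*\le|p|+|\langle p,\beta^*\rangle|\le2\left(|p|+|\langle p,\beta\rangle|\right).$$
Bounding the last term of (11) by (9), and using $N\ge1$, we obtain
$$\inf_u\int|g-u|\,d\pi\le\frac C{\sqrt N}\int\left(|\nabla g|+|\langle\beta,\nabla g\rangle|\right)d\pi.\tag{12}$$
Alternatively, use $\|p\|_*\le\gamma|p|$ and the bound $|v|\le C\gamma/N$ from (8). Then
$$\inf_u\int|g-u|\,d\pi\le\frac{C\gamma}{\sqrt N}\int|\nabla g|\,d\pi.\tag{13}$$

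By (3) and Lemma 3(a), Lemma 1 applies to PX-DA with $K=\mathbb R^d$ and $[p]_\beta=(|p|+|\langle p,\beta\rangle|)/(C\sqrt n)$. Inequality (12) gives $D=C\sqrt{n/N}=C\sqrt\gamma$. For DA, take $[p]_\beta=|p|/(C\sqrt n)$, so that (13) gives $D=C\gamma^{3/2}$. The two lower bounds follow.

*Upper bounds on the gaps.* We bound $\operatorname{Var}_\pi\beta_1$ from below by a Cramér–Rao argument for dilations. First,
$$\mathbb E_\pi W\le\mathbb E_\pi\langle\nabla U,\beta-\beta^*\rangle=d\le W_0/4.$$
Since $G\le W+\frac98W_0$, we get $\mathbb E_\pi G\le\frac{11}8W_0$. By (8), the posterior mean satisfies $\|\mu-\beta^*\|\le\frac{11}{16}$. In particular, $\mu_1\ge5\gamma/16$ and $|\mu|_S^2/n=\Theta(\gamma^2)$.

Let $\psi=\langle\beta,\nabla U\rangle-d$. Integration by parts gives $\mathbb E_\pi[\psi f]=\mathbb E_\pi\langle\beta,\nabla f\rangle$ for $f=1,\beta_1,\psi$. Using (10),
$$\mathbb E_\pi\psi=0,\qquad\operatorname{Cov}_\pi(\psi,\beta_1)=\mu_1,\qquad\mathbb E_\pi\psi^2=d+\mathbb E_\pi[\beta^T\nabla^2U\beta]\le CN.$$
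Cauchy–Schwarz yields $\operatorname{Var}_\pi\beta_1\ge c\mu_1^2/N$. Lemma 2 with $f=\beta_1$, together with Lemma 3(a), now gives
$$\operatorname{gap}(P_{\rm DA})\le\frac{CN}{n\mu_1^2}\le\frac C{\gamma^3},\qquad\operatorname{gap}(P_{\rm PX})\le\frac{C(1+\mu_1^2)N}{n\mu_1^2}+\frac1n\le\frac C\gamma.\qquad∎$$

## Appendix C: Proof of Corollary 1

We keep the coordinates of Appendix B. Let $\nu=N(\hat\beta,S^{-1})$. Since $\nabla^2U\preceq S$, we have $U(\beta)\le U(\hat\beta)+\frac12|\beta-\hat\beta|_S^2$. Therefore
$$\frac{d\nu}{d\pi}\le M:=\det(S)^{1/2}\int e^{U(\hat\beta)-U(\beta)}\,d\beta.$$
By (8) and $W_0\ge1$, the integrand is at most $\min\{1,e^{-W}\}\le e^{1/2-\|\beta-\beta^*\|}$. The integral is thus at most $\gamma(Cd)^d$. Lemma 3(a) then gives $\log M\le Cd\log n$. The first claim follows from
$$\|\nu P_{\rm PX}^k-\pi\|_{\rm TV}\le\sqrt M\,(1-\operatorname{gap}(P_{\rm PX}))^k.$$

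For the second claim, the Dirichlet form is $(1-q)\mathcal E_{\rm DA}+q\mathcal E_{\rm PX}$. Theorem 1 bounds it from below, and the common test function $\beta_1$ gives the matching upper bound. ∎

## Appendix D: Proofs of Theorems 2 and 3

We choose coordinates with $S=I$, and put $H=n+|\mu|^2$.

**Lemma 5.** *For every data set, $1\le\lambda_{\rm DA}\le1+H$.*

**Proof.** Let $u=A^Tz$ under (1). Then $\mathbb Eu=\mu$, $\Sigma=I+\operatorname{Cov}u$ and $|z|^2=r(z)^2+|u|^2$. Each $z_i$ is nonnegative and log-concave, and $r^2$ is convex with mean $n$. By (F4) and Jensen's inequality,
$$n+\mathbb E|u|^2=\mathbb E|z|^2\le2|\mathbb Ez|^2=2r(\mathbb Ez)^2+2|\mu|^2\le2H.$$
Hence $\operatorname{tr}\operatorname{Cov}u\le H$, which proves the claim. ∎

**Proof of Theorem 2.** Lemma 2 gives $\operatorname{gap}(P_{\rm DA})\le1/\lambda_{\rm DA}$. For the reverse bound, apply Lemma 1 with $K=\mathbb R^d$ and $[p]_\beta=|p|$. By (F2), we may take $D=C\sqrt{\lambda_{\rm DA}\log(2d)}$.

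Since $\omega$ is a function of $z$, (7) gives $\mathcal E_{\rm DA}\le\mathcal E_{\rm PX}$. Finally, apply Lemma 2 to a top eigenvector of $\Sigma$. Using $\lambda_{\rm DA}\le2H$,
$$\operatorname{gap}(P_{\rm PX})\le\frac H{n\lambda_{\rm DA}}+\frac1n\le\frac{3H}{n\lambda_{\rm DA}}\le C\log(2d)\,\frac Hn\operatorname{gap}(P_{\rm DA}).\qquad∎$$

**Proof of Theorem 3.** Write $\lambda=\lambda_{\rm PX}$ and $w=\mu/H=\nabla T$. Decompose any vector as $h=e+t\mu$ with $t=\langle w,h\rangle$. For $h=\beta-\mu$, this gives $t=T-1$ and $e=Y$. Direct expansion shows that
$$|e|^2+nt^2=h^T(I+\mu\mu^T/n)^{-1}h\le\lambda\,h^T\Sigma^{-1}h.\tag{14}$$
The maximum of $t^2$ subject to $h^T\Sigma^{-1}h=1$ is $w^T\Sigma w=\tau^2$, so $n\tau^2\le\lambda$. Taking expectations in (14) gives $\rho^2\le\lambda d$. These two inequalities give the stated bound on $\tau^2\rho^2$. By Lemma 5, we also have $\tau^2\le|\mu|^2(1+H)/H^2\le1$.

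*Upper bound.* Let $K=\{T\ge\frac12,\ |Y|\le\rho L\}$. This set is convex. By (F4) and $\tau\le1/(2L)$, we have $s=\pi(K^c)\le2e^{1-L}$. In particular, $s\le\frac12$ and $4sM^2\le\varepsilon^2$.

Let $\beta\in K$ and $h^T\Sigma^{-1}h=1$. Since $\mu=(\beta-Y)/T$,
$$h=(e-tY/T)+(t/T)\beta.$$
For $F=P_{\rm PX}1_E$, it follows from (3) and (14) that
$$|\langle\nabla F,h\rangle|\le\tfrac12\sqrt\lambda+\tau\rho L+2\tau\sqrt n\le\Gamma:=3\sqrt\lambda+\tau\rho L.$$

The restriction of $\pi$ to $K$ is log-concave with covariance at most $2\Sigma$. By (F2), Lemma 1 applies with $[p]_\beta=|\Sigma^{1/2}p|/\Gamma$ and $D=C\Gamma\sqrt{\log(2d)}$.

For $\nu\le M\pi$, the density $f_k$ of $\nu P_{\rm PX}^k$ with respect to $\pi$ takes values in $[0,M]$. Put $V_k=\operatorname{Var}_\pi f_k$. Positive semidefiniteness and Lemma 1 give
$$V_{k+1}\le V_k-\mathcal E_{\rm PX}(f_k)\le V_k-\frac{V_k-\varepsilon^2}{32(1+4D)^2}.$$
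Since $V_0\le M^2$, we have $V_k\le2\varepsilon^2$ for $k\ge32(1+4D)^2L$. The total variation distance is at most $\sqrt{V_k}/2$, which proves the upper bound.

*Lower bound.* Choose $v$ with $|v|^2+\langle v,\mu\rangle^2/n=1$ and $v^T\Sigma v=\lambda$. Put $Z=\langle v,\beta-\mu\rangle/\sqrt\lambda$, and let $f$ be $Z/\max\{T,\frac12\}$ clipped to $[-1,1]$. Dividing by $T$ makes $f$ nearly invariant under dilations.

By (F4), each of the events $\{Z\ge0.1\}$ and $\{Z\le-0.1\}$ has probability at least $1/e-0.1$. Also $\pi(T>\frac32)\le4\tau^2\le\frac1{16}$. Thus $\operatorname{Var}_\pi f\ge c$.

Almost everywhere, $\nabla f$ is a combination of $v/\sqrt\lambda$ and $w$ with coefficients in $[-2,2]$. Lemma 5 gives $\lambda\le\lambda_{\rm DA}\le2H$, so $|w|^2\le2/\lambda$ and $n/H\le\sqrt{2n/\lambda}$. Where the clipping is inactive,
$$\langle\beta,\nabla f\rangle=\begin{cases}T^{-1}\left(\langle v,\mu\rangle/\sqrt\lambda+(n/H)f\right),&T>\frac12,\\[2pt] f+2\langle v,\mu\rangle/\sqrt\lambda,&T<\frac12.\end{cases}$$
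Consequently, almost everywhere,
$$|\nabla f|^2\le\frac C\lambda,\qquad\langle\beta,\nabla f\rangle^2\le\frac{Cn}\lambda+2\cdot1_{\{T<1/2\}},\qquad|\langle\zeta,\nabla f\rangle|\le\frac{2|\langle\zeta,v\rangle|}{\sqrt\lambda}+2|\langle\zeta,w\rangle|.$$
Substitute $b=(\beta-\zeta)/R$ in Lemma 2. The variables $R$ and $\zeta$ are independent, and $n\ge5$ gives $\mathbb ER^{-2}\le C/n$ and $\mathbb ER^{-4}\le C$. Applying Cauchy–Schwarz to the indicator term, we get
$$\mathcal E_{\rm PX}(f)\le\frac C\lambda+C\,\pi(T<\tfrac12)^{1/2}\le\frac C\lambda,$$
because $\pi(T<\frac12)\le e^{1-L}\le(1+\lambda)^{-2}$.

Finally, let $g=(f-\mathbb E_\pi f)/2$, so that $|g|\le1$, and start from $\nu=(1+g)\pi\le2\pi$. Since $1-x^k\le k(1-x)$ on $[0,1]$, the spectral theorem gives
$$2\|\nu P_{\rm PX}^k-\pi\|_{\rm TV}\ge\langle g,P_{\rm PX}^kg\rangle_\pi\ge\operatorname{Var}_\pi g-k\,\mathcal E_{\rm PX}(g)\ge c-Ck/\lambda.$$
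For small enough absolute constants $\varepsilon_0$ and $c'$, this exceeds $2\varepsilon_0$ for all $k\le c'\lambda$. ∎
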